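\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\Loss}{\mathcal L}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\var}{var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Coefficient Error Estimates and Order Reduction\\ for Learning Constrained Terms through Euler's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A coefficient trained through a numerical solver tends to absorb the error of that solver. We ask what is learned when amplitude and Lipschitz constraints prevent this compensation. For a time-dependent coefficient in a control-affine system of relative degree one, we prove that Euler integration with step $h$ contributes $O(h^{1/2+1/(2p)})$ to the $L^p$ error of the learned coefficient, for $1\le p\le\infty$. No assumption is made on where the constraints are active. The estimate extends to a four-component bound with network, sampling, and optimization errors. The exponent is sharp for every $p$, even with noiseless data and a one-neuron truth, so a first-order solver learns with order $1$ in $L^1$, $3/4$ in $L^2$, and $1/2$ in $L^\infty$. The loss of order comes from a layer of width $\sqrt h$, whose limit is a chattering solution of a Fuller-type problem. In the susceptible--infected--recovered (SIR) model, this layer delays the inferred start of an intervention by a time of order $\sqrt h$. A margin of order $h$ in the constraints restores first-order accuracy.
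\end{abstract}
\noindent\textbf{Keywords:} Universal differential equations; Coefficient recovery; Order reduction; Constrained splines; Chattering.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 65L09; 65L20; 49M25; 62G08.

\section{Introduction}
Universal differential equations \cite{rackauckas} place a trainable function inside a mechanistic model. This function often has a physical meaning, such as a transmission rate, and is itself the object of interest. Prior bounds on its size and rate of change are then imposed during training.

Song, Xiao, Lou and Yin \cite{song} analyze this procedure for constrained ReLU networks and Euler integration. They bound the objective error by approximation, numerical, generalization, and optimization terms. For the SIR model they prove convergence of the transmission rate, without a rate. In their experiments the training loss hardly depends on the step size, because the fitted coefficient offsets the solver error. However, the offsetting coefficient need not satisfy the constraints that the true one satisfies. We determine the accuracy of the learned coefficient when this compensation may be blocked.

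The influence of the solver on learned dynamics is well documented \cite{ott,lutsai}. Zhu et al.\ \cite{zhu} explain it by inverse modified equations. For analytic vector fields, they bound the error of the learned field by $O(h^q)$ plus a learning loss, where $q$ is the order of the integrator. In optimal control, Dontchev and Hager \cite{dontchev} prove uniform order $2/3$ for Euler's method under state constraints, and Bonnans and Festa \cite{bonnans} improve it to one. Their second-order conditions fail for a misfit with no control cost. For control-affine problems, Alt et al.\ \cite{alt} obtain H\"older estimates from a growth condition, and Felgenhauer \cite{felgenhauer} obtains first order in $L^1$ for a bang--singular--bang structure. In our problem the adjoint vanishes identically at the true coefficient, the slope is also constrained, and the active set is arbitrary.

Our main tool is a total-variation estimate for a constrained least-squares projection. It combines two known ideas. The first is the stability of linear $L^2$ projections onto finite element spaces, studied by Crouzeix and Thom\'ee \cite{crouzeix} and Cockburn \cite{cockburn}. The second is the reduction of a constrained projection to the faces of a polyhedron, used for maximum-norm bounds by Wang and Shen \cite{wangshen} and Lebair and Shen \cite{lebair}. We also use Goh's transformation \cite{goh}. The limit problem in our sharpness result is a state-constrained variant of Fuller's problem \cite{fuller,zelikin}.

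We consider the system
\begin{equation}\label{eq:ode}
 \dot x=f(x,u):=f_0(x)+u(t)f_1(x),\qquad x(0)=x_0\in\R^d,\qquad y=\ell^\top x,
\end{equation}
on $[0,T]$, with solution $x_u$ and scalar output $y_u$. For $a<b$ and $L>0$, the admissible class is
\[
 \U=\{u\in C([0,T]):a\le u\le b,\ \Lip(u)\le L\}.
\]
\begin{assumption}[Smoothness and relative degree one]\label{ass:main}
The fields $f_0,f_1$ are smooth and bounded together with their derivatives. There is $k_0>0$ such that $\ell^\top f_1(x_u(t))\ge k_0$ for all $u\in\U$ and $t\in[0,T]$.
\end{assumption}
If the trajectories stay in a compact set, boundedness is obtained by a cutoff, which does not affect Euler's method for small steps.

Put $\Delta=T/N$ and $t_j=j\Delta$. As in \cite{song}, the network class $\U_N$ consists of the linear splines in $\U$ with knots $t_j$. These are ReLU networks with one hidden layer. We assume throughout that $\Delta/h$ is an integer. Let $x_u^h$ be the piecewise linear Euler trajectory with step $h$, and let $y^h_u=\ell^\top x^h_u$.

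The true coefficient is $u^*\in\U$, with state $x^*$ and output $y^*$. We observe $M$ independent, identically distributed pairs $(\mathsf t_i,\mathsf y_i)$. Here $\mathsf t_i$ is uniform on $[0,T]$, and the noise $\mathsf y_i-y^*(\mathsf t_i)$ is bounded and has conditional mean zero given $\mathsf t_i$. Define
\[
 \Loss_h(u)=\|y_u^h-y^*\|_2^2,\qquad
 \Loss_{h,M}(u)=\frac TM\sum_{i=1}^M\bigl(y^h_u(\mathsf t_i)-\mathsf y_i\bigr)^2,
\]
where $\|\cdot\|_p$ is the norm of $L^p(0,T)$. The expectation of $\Loss_{h,M}$ equals $\Loss_h$ plus a constant. We write
\[
 u_{N,h}\in\arg\min_{\U_N}\Loss_h,\qquad
 \rho(u)=\Loss_{h,M}(u)-\min_{\U_N}\Loss_{h,M}
\]
for any population minimizer and for the optimization gap. The case $\Delta=h$ also describes minimization over all of $\U$, because Euler's method uses only nodal values and interpolation changes a coefficient by at most $Lh/2$.

\section{Main Theoretical Results}
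The first result bounds the error of the coefficient itself, uniformly over the admissible class.

\begin{theorem}[Coefficient Error Bound]\label{thm:bound}
Under Assumption~\ref{ass:main}, there are constants $C,C_0,h_0>0$, depending only on the system, $T,a,b,L$, and the noise bound, such that the following statements hold for all $u^*\in\U$, $h\le h_0$, and $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] Every population minimizer satisfies
\[
 \|u_{N,h}-u^*\|_p\le C\bigl(N^{-1}+h^{\frac12+\frac1{2p}}\bigr).
\]
\item[(ii)] Let $0<\alpha<1$ and $\vartheta=\min\{\frac14,\frac15(1+\frac1p)\}$. With probability at least $1-\alpha$, every $\hat u\in\U_N$ satisfies
\[
 \|\hat u-u^*\|_p\le C\Bigl(N^{-1}+h^{\frac12+\frac1{2p}}
 +\Bigl(M^{-4/5}+\frac{\log(2/\alpha)}M\Bigr)^{\vartheta}+\rho(\hat u)^{\vartheta}\Bigr).
\]
\item[(iii)] If $a+C_0h\le u^*\le b-C_0h$ and $\Lip(u^*)\le L-C_0h$, then
\[
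 \|u_{N,h}-u^*\|_\infty\le CN^{-1},\qquad \Loss_h(u_{N,h})\le CN^{-4}.
\]
\end{enumerate}
\end{theorem}

For $p=2$ and fixed confidence, part (ii) reads
\begin{equation}\label{eq:four}
 \|\hat u-u^*\|_2\le C\bigl(N^{-1}+h^{3/4}+M^{-1/5}+\rho(\hat u)^{1/4}\bigr).
\end{equation}
The terms are interpreted as follows.
\begin{itemize}
\item \textbf{Approximation error.} The order $N^{-1}$ is that of direct approximation of a Lipschitz function.
\item \textbf{Numerical error.} Combining an $O(h)$ output error in $L^2$ with inverse stability gives only $h^{1/2}$ for $p\le4$ and $h^{2/5}$ for $p=\infty$. The theorem improves this for every $p$ by using the optimality of the fit. Part (iii) describes the regime in which the compensation of \cite{zhu} is feasible.
\item \textbf{Generalization error.} The order $M^{-1/5}$ is the classical one for the derivative of a twice differentiable regression function \cite{stone}. It does not deteriorate as $N$ grows.
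\item \textbf{Optimization error.} The gap $\rho$ is kept explicit, as in \cite{song}.
\end{itemize}

We next show that the numerical exponent cannot be improved. Consider the one-neuron coefficient
\begin{equation}\label{eq:ramp}
 u^*(t)=b-\nu(t-t_*)_+,\qquad 0<t_*<T,\quad 0<\nu<L,\quad u^*(T)>a.
\end{equation}
For any true coefficient, let $A(t)=\partial_xf(x^*(t),u^*(t))$, let $\Psi(t,s)$ be its transition matrix, and set
\[
 H(t,s)=\ell^\top\Psi(t,s)f_1(x^*(s)),\quad k^*(t)=H(t,t),\quad
 e(t)=-\frac12\int_0^t\ell^\top\Psi(t,s)A(s)\dot x^*(s)\,ds.
\]
For \eqref{eq:ramp} we require
\begin{equation}\label{eq:sign}
 H(t,s)>0\quad(0\le s\le t\le t_*),\qquad e(t)<0\quad(0<t\le t_*).
\end{equation}
Thus, before $t_*$, Euler's method underestimates the output and only a larger coefficient could correct it. Since $H(0,0)>0$ and $\dot e(0)=-\ddot y^*(0)/2$, condition \eqref{eq:sign} holds for all small $t_*$ whenever $\ddot y^*(0)>0$.

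Let $\mathcal A$ be the set of $X\in C^1(\R)$ such that $X\le-1$ on $(-\infty,0]$ and the function $\omega(s)=X'(s)-\nu s_+$ is nonpositive and $L$-Lipschitz. Define
\begin{equation}\label{eq:limit}
 \mathcal J(X)=\int_{-\infty}^0(X^2-1)\,ds+\int_0^\infty X^2\,ds,\qquad X\in\mathcal A.
\end{equation}
This problem depends only on $\nu$ and $L$.

\begin{theorem}[Transition Layer and Sharpness]\label{thm:layer}
The functional $\mathcal J$ has a unique minimizer $X\in\mathcal A$. There are $0<\tau<s_\infty<\infty$ such that $X'(s)=\nu s_+$ for $s\le\tau$, $X=0$ on $[s_\infty,\infty)$, and $X'$ changes sign in every left neighborhood of $s_\infty$.

Suppose that Assumption~\ref{ass:main}, \eqref{eq:ramp}, and \eqref{eq:sign} hold. Put $D=-e(t_*)/k^*(t_*)$ and $\lambda=\sqrt{Dh}$. If $h\to0$ with $h\le\Delta\le h^{2/3}$, then
\begin{equation}\label{eq:profile}
 \lambda^{-1}(u_{N,h}-u^*)(t_*+\lambda s)\longrightarrow X'(s)
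\end{equation}
locally uniformly on $\R$, and
\begin{equation}\label{eq:value}
 \min_{\U_N}\Loss_h=h^2\int_0^{t_*}e^2\,dt+k^*(t_*)^2\mathcal J(X)(Dh)^{5/2}+o(h^{5/2}).
\end{equation}
In particular, there is $c>0$ such that $\|u_{N,h}-u^*\|_p\ge c\,h^{\frac12+\frac1{2p}}$ for all $1\le p\le\infty$ and all small $h$.
\end{theorem}

For $\Delta=h$, the upper and lower bounds match for every $p$. To leading order, the learned coefficient stays at $b$ until $t_*+\tau\sqrt{Dh}$. It then oscillates about $u^*$, and the number of sign changes of the error tends to infinity as $h\to0$. This occurs even when $t_*$ is a knot, so that $u^*\in\U_N$.

\begin{remark}[Scope]
The results concern one scalar coefficient, an output of relative degree one, and Euler grids that contain the network knots. Sharpness is proved for the numerical term only. No claim is made about how an optimizer attains a small gap $\rho$.
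\end{remark}

\section{Proof of Coefficient Error Bound}\label{sec:bound}
The notation $\lesssim$ and $O(\cdot)$ hides constants with the dependence stated in Theorem~\ref{thm:bound}. The norm $\|\cdot\|_{BV}$ is the sum of the uniform norm and the total variation. We begin with an inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:landau}
Let $z$ be a difference of two elements of $\U$, and let $Z$ be Lipschitz with $|Z'-z|\le\eta$. For $1\le q\le p\le\infty$,
\begin{equation}\label{eq:landau}
 \|z\|_{2p}\lesssim\|Z\|_p^{1/2}+\eta,\qquad
 \|z\|_p\lesssim\|z\|_q^{(1+1/p)/(1+1/q)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $c=\min\{1/(8L),T/(b-a)\}$ and $I_t=\{s\in[0,T]:|s-t|\le c|z(t)|\}$. This interval has length at least $c|z(t)|$, and $|z(s)-z(t)|\le|z(t)|/4$ on it. If $|z(t)|>4\eta$, then $Z'$ has one sign on $I_t$ and $|Z'|\ge|z(t)|/2$. The mean of $|Z|$ on $I_t$ is therefore at least $c\,z(t)^2/8$. This proves the first estimate for $p=\infty$. For finite $p$, Jensen's inequality gives
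\[
 |z(t)|^{2p}\le C^p|z(t)|^{-1}\int_{I_t}|Z|^p\,ds.
\]
For fixed $s$, the points $t$ with $s\in I_t$ satisfy $|z(t)|\asymp|z(s)|$ and $|t-s|\lesssim|z(s)|$. Integration in $t$ and Fubini's theorem prove the first estimate. Taking $t$ at a maximum of $|z|$ gives $\|z\|_\infty^{1+1/q}\lesssim\|z\|_q$. The second estimate follows by H\"older's inequality.
\end{proof}

\subsection{Stability of the Euler map}
Write $\bar t=h\lfloor t/h\rfloor$ and $\bar g(t)=g(\bar t)$. Let $\mathcal W$ consist of the measurable functions $w:[0,T]\to[a,b]$ with $\|w-u\|_\infty\le Lh$ for some $u\in\U$. For $w\in\mathcal W$, let $x[w]$ solve
\[
 \dot x=f(\bar x,w),\qquad x(0)=x_0,
\]
and put $Y(w)=\ell^\top x[w]$ and $k[w]=\ell^\top f_1(x[w])$. Then $y_u^h=Y(\bar u)$. By Gronwall's inequality, $x[w]-x_u$ and its derivative are $O(h)$. Hence $k[w]$ is uniformly Lipschitz and $k[w]\ge k_0/2$ for $h\le h_0$.

\begin{lemma}\label{lem:stab}
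Let $w,\tilde w\in\mathcal W$, $z=w-\tilde w$, and $Z(t)=\int_0^tz$.

\noindent(i) We have $Y(w)-Y(\tilde w)=k[w]Z+G$, where $G(0)=0$ and
\[
 \int_0^t|G'|\lesssim\int_0^t|Z|+h\|z\|_1.
\]
(ii) Suppose that $w=\bar u$ and $\tilde w=\bar{\tilde u}$ with $u,\tilde u\in\U$, and put $r=\|y^h_u-y^h_{\tilde u}\|_2$. Then
\[
 \|Z\|_2+\|z\|_4^2+\|u-\tilde u\|_4^2\lesssim r+h^2,\qquad
 \|Y(w)-Y(\tilde w)-Y'(\tilde w)z\|_\infty\lesssim(r+h^2)^{3/2}.
\]
\end{lemma}
\begin{proof}
(i) Put $x=x[w]$, $\xi=x-x[\tilde w]$, and $\eta=\xi-f_1(x)Z$. Since $\xi'=f_1(\bar x)z+O(|\bar\xi|)$ and $\dot x$ is bounded,
\[
 |\eta'|\lesssim|\bar\eta|+|\bar Z|+|Z|+h|z|.
\]
Moreover, $\|\bar Z-Z\|_q\le h\|z\|_q$ for every $q$. Gronwall's inequality applied to $\int_0^t|\eta'|$ gives the stated bound for $\eta$. Take $G=\ell^\top\eta$.

(ii) Dividing the identity in (i) by $k[w]$ and using Gronwall's inequality gives $\|Z\|_2\lesssim r+h\|z\|_1$. Lemma~\ref{lem:landau} gives $\|z\|_4+\|u-\tilde u\|_4\lesssim\|Z\|_2^{1/2}+h$. Together these imply the first estimate.

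It follows that $\|\bar\xi\|_2\lesssim\|Z\|_2+h\|z\|_2\lesssim r+h^2$. Also $\|\xi\|_\infty\lesssim\|z\|_2$. The function $\xi$ satisfies the equation linearized at $\tilde w$ up to a defect $O(|\bar\xi|^2+|\bar\xi||z|)$. The integral of this defect is $O(\|\bar\xi\|_2\|z\|_2)$, which proves the second estimate.
\end{proof}

\begin{lemma}\label{lem:expand}
If $w\in\mathcal W$ and $\|w-u^*\|_1=O(h)$, then, uniformly in $t$,
\[
 Y(w)(t)-y^*(t)=he(t)+\int_0^tH(t,s)(w-u^*)(s)\,ds+O(h^2).
\]
\end{lemma}
\begin{proof}
Let $x=x[w]$. Then $\xi=x-x^*=O(h)$, and
\[
 x-\bar x=(t-\bar t)\dot x^*+O\Bigl(h^2+\int_{\bar t}^t|w-u^*|\Bigr).
\]
Hence $\xi'=A\xi+f_1(x^*)(w-u^*)-(t-\bar t)A\dot x^*$, up to a term with $L^1$ norm $O(h^2)$. Apply variation of constants. Since $\Psi(t,s)A(s)\dot x^*(s)$ is Lipschitz in $s$, replacing $s-\bar s$ by its mean $h/2$ changes the integral by $O(h^2)$.
\end{proof}

\subsection{Approximation error}
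We need an admissible approximation that is second-order accurate in the output. Local averages provide one.

\begin{lemma}\label{lem:approx}
Extend $u\in\U$ by its endpoint values. Let $Qu$ be the linear spline whose value $c_j$ at $t_j$ is the mean of $u$ on $[t_j-\frac{\Delta-h}2,t_j+\frac{\Delta+h}2]$. Then
\[
 Qu\in\U_N,\qquad \|Qu-u\|_\infty\lesssim\Delta,\qquad \|y^h_{Qu}-Y(u)\|_\infty\lesssim\Delta^2.
\]
\end{lemma}
\begin{proof}
The averaging intervals are translates of one another by $\Delta$, which gives the first two assertions. For $j\ge1$,
\[
 \int_0^{t_j}\overline{Qu}=\frac{\Delta+h}2c_0+\Delta\sum_{0<i<j}c_i+\frac{\Delta-h}2c_j=\int_0^{t_j}u+O(\Delta^2),
\]
because only the two end terms are inexact. Thus the primitive of $\overline{Qu}-u$ is $O(\Delta^2)$ everywhere. Apply Lemma~\ref{lem:stab}(i).
\end{proof}

\subsection{A projection estimate}
Let $m_0,\dots,m_K>0$ have sum $T$. Put $\sigma_j=m_0+\dots+m_j$ and $\hat m_j=(m_j+m_{j+1})/2$, with $m_{K+1}=0$. We identify $V\in\R^{K+1}$ with the piecewise linear function that has value $V_{-1}=0$ at $0$ and value $V_j$ at $\sigma_j$. Its slopes are $v_j=(V_j-V_{j-1})/m_j$. Suppose that weights $\mu_j$ satisfy
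\begin{equation}\label{eq:weights}
 \tfrac45\hat m_j\le\mu_j\le\hat m_j\quad(j<K),\qquad \hat m_K\le\mu_K\le2\hat m_K.
\end{equation}
Let $[V,W]=\sum_j\mu_jV_jW_j$, let $|\cdot|_p$ be the $\ell^p$ norm with weights $\mu_j$, and let $\var V=\sum_{j=0}^K|V_j-V_{j-1}|$.

\begin{lemma}[Stability of the constrained projection]\label{lem:proj}
Let $\kappa$ be a positive Lipschitz function on $[0,T]$. Let $\mathcal D$ be a nonempty polytope defined by upper and lower bounds on each $v_j$ and each $v_{j+1}-v_j$. Let $P$ be the metric projection onto $\mathcal D$ for the inner product $[\kappa V,W]$. Then, for $1\le p\le\infty$,
\[
 |Pg-P\tilde g|_p\le C|g-\tilde g|_p,\qquad \var(Pg-P\tilde g)\le C\var(g-\tilde g).
\]
The constant depends only on $T$, $\min\kappa$, and $\Lip(\kappa)$.
\end{lemma}
\begin{proof}
\emph{Step 1: Reduction to a face.} The point $Pg$ is the projection of $g$ onto the affine hull of the smallest face containing $Pg$. Thus $P$ is a Lipschitz selection from finitely many affine maps. Their linear parts are the orthogonal projections $\Pi$ onto the direction spaces of the faces. By integration along the segment from $\tilde g$ to $g$, it suffices to prove the bounds for each $\Pi$.

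A direction space is defined by equations $v_j=0$ and $v_{j+1}=v_j$. If it is nontrivial, there are nonoverlapping grid intervals $R_1,\dots,R_l$, listed from left to right, such that it consists of the functions that vanish at $0$, are affine on each $R_i$, and have slope zero elsewhere.

For $1\le i\le l$, let $\Lambda_i$ be the element that rises from $0$ to $1$ on $R_i$, falls to $0$ on $R_{i+1}$ if $i<l$, and has slope zero elsewhere. Put $\Lambda_0=1-\sum_{i=1}^l\Lambda_i$ and $\Lambda_{l+1}=0$. These functions form a nonnegative partition of unity, and their supports $\Omega_i$ have bounded overlap.

\emph{Step 2: Diagonal dominance.} Let $1\le i\le l$. The $\hat m_j$ are trapezoidal weights. The function $\Lambda_i(1-\Lambda_i)$ is concave on each cell and vanishes at $0$ and $T$. Therefore \eqref{eq:weights} gives
\[
 [1,\Lambda_i]\ge\frac45\int\Lambda_i\ge\frac25|\Omega_i|,\qquad
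 [1-\Lambda_i,\Lambda_i]\le\int\Lambda_i(1-\Lambda_i)\le\frac16|\Omega_i|.
\]
The nonnegative numbers $\theta_i^\pm=[\Lambda_{i\pm1},\Lambda_i]/[1,\Lambda_i]$ thus satisfy $\theta_i^-+\theta_i^+\le5/12$.

The normal equations are $[\kappa(\Pi g-g),\Lambda_i]=0$. Since $\kappa$ varies by $O(|\Omega_i|)$ on $\Omega_i$, the numbers $\epsilon_i=[\Pi g-g,\Lambda_i]/[1,\Lambda_i]$ satisfy $|\epsilon_i|\le C[|\Pi g-g|,\Lambda_i]$. Hence
\[
 \sum_i|\epsilon_i|\le C|\Pi g-g|_1\le C|g|_2\le C|g|_\infty.
\]
Write $\Pi g=\sum_{i=1}^l\eta_i\Lambda_i$ and $d_i=\eta_i-\eta_{i-1}$, with $\eta_0=0$ and $d_{l+1}=0$. Let $g_i^\flat=[g,\Lambda_i]/[1,\Lambda_i]$. Then
\begin{equation}\label{eq:normal}
 \eta_i=g_i^\flat+\epsilon_i+\theta_i^-d_i-\theta_i^+d_{i+1}.
\end{equation}

\emph{Step 3: The two bounds.} Equation \eqref{eq:normal} gives $\max|\eta_i|\le C|g|_\infty+\frac56\max|\eta_i|$. So $\Pi$ is bounded for $p=\infty$. Self-adjointness gives $p=1$, and interpolation gives every $p$.

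Subtracting consecutive equations \eqref{eq:normal}, with $g_0^\flat=\epsilon_0=0$, yields
\[
 d=q+Ed,\qquad q_i=g^\flat_i-g^\flat_{i-1}+\epsilon_i-\epsilon_{i-1}.
\]
Here $E$ is tridiagonal with absolute row sums at most $5/6$. The absolute column sums of $E^n$ are therefore at most $(2n+1)(5/6)^n$, and the Neumann series gives $\sum|d_i|\le C\sum|q_i|$. Each $g_i^\flat$ is an average over $\Omega_i$. Bounded overlap and $|g|_\infty\le\var g$ thus give $\sum|q_i|\le C\var g$. Finally, $\var\Pi g=\sum|d_i|$.
\end{proof}

\subsection{Numerical error}
We now express the optimality condition of the nonlinear problem as a projection of this kind.

\begin{proposition}\label{prop:num}
Let $\varepsilon\in\{0,h\}$. Suppose that $u^\circ\in\U_N$ satisfies
\[
 y^h_{u^\circ}-y^*=F^{(1)}+F^{(2)},\qquad \|F^{(1)}\|_{BV}\lesssim\varepsilon,\qquad \|F^{(2)}\|_\infty\lesssim\Delta^2.
\]
Then $\|u_{N,h}-u^\circ\|_p\lesssim\varepsilon^{\frac12+\frac1{2p}}+\Delta$ for $1\le p\le\infty$.
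\end{proposition}
\begin{proof}
The claim is trivial for $N\le2$, so let $N\ge3$. Put
\[
 u=u_{N,h},\quad v=u-u^\circ,\quad V(t)=\int_0^t\bar v,\quad F=y^h_u-y^*,\quad k=k[\bar u],\quad \delta=\varepsilon+\Delta^2.
\]
Minimality gives $\|F\|_2\lesssim\delta$. Since $h\le\delta^{1/2}$, Lemma~\ref{lem:stab} yields
\begin{equation}\label{eq:F}
 F=kV+G+F^{(2)},\qquad \|G\|_{BV}\lesssim\delta,
\end{equation}
where $F^{(1)}$ has been included in $G$. In particular, $\|V\|_\infty+\|F\|_\infty\lesssim\|v\|_1+\Delta$.

\emph{Step 1: The optimality condition.} Let $J=T/h$, $x_n=x^h_u(nh)$, and $A_n=\partial_xf(x_n,u(nh))$. Put $F_n=h^{-1}\int FB^h_n$, where $B_n^h$ is the hat function of the Euler grid at $nh$. Define the discrete adjoint by
\[
 \pi_{J+1}=0,\qquad \pi_n=(I+hA_n)^\top\pi_{n+1}+hF_n\ell.
\]
Its maximum and total variation are $O(\|F\|_1)=O(\delta)$. For $\tilde u\in\U_N$, let $z=\tilde u-u$ and $Z(t)=\int_0^t\bar z$. Convexity of $\U_N$ and summation by parts give
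\begin{equation}\label{eq:kkt}
\begin{aligned}
 0\le\int F\,Y'(\bar u)\bar z
 &=\sum_{n=0}^{J-1}h\,\pi_{n+1}^\top f_1(x_n)\,z(nh)\\
 &=\sum_{n=1}^Jh\bigl(k(nh-h)F_n+\psi_n\bigr)Z(nh),
\end{aligned}
\end{equation}
where
\[
 \psi_n=\pi_{n+1}^\top\frac{(I+hA_n)f_1(x_{n-1})-f_1(x_n)}h
 =\pi_{n+1}^\top\bigl((f_0'f_1-f_1'f_0)(x_n)+O(h)\bigr).
\]
There are $T/h$ indices, so the $O(h)$ terms have bounded total variation. Hence the maximum and total variation of $(\psi_n)$ are $O(\delta)$. Note also that $\psi_J=0$.

\emph{Step 2: Coordinates.} Let $B_j$ be the hat function of the network grid at $t_j$, and let $m_j=\int\bar B_j$. Then
\[
 m_0=\frac{\Delta+h}2,\qquad m_j=\Delta\quad(0<j<N),\qquad m_N=\frac{\Delta-h}2.
\]
Take $K=N$ if $h<\Delta$, and $K=N-1$ if $h=\Delta$. In both cases $m_j\ge\Delta/4$ for $j\le K$. Define
\[
 \Phi_j(t)=\frac1{m_j}\int_0^t\bar B_j\quad(0\le j\le K),\qquad \Phi_{-1}=1,\quad \Phi_{K+1}=0,\qquad \varphi_j=\Phi_j-\Phi_{j+1}.
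\]
The difference of two consecutive densities $\bar B_j/m_j$ changes sign once, from positive to negative. Thus the $\varphi_j$, $-1\le j\le K$, form a nonnegative partition of unity. Each is piecewise linear on the Euler grid and vanishes outside $[t_j-\Delta,t_j+2\Delta]$. Moreover,
\[
 Z=\sum_{j=0}^KZ_j\varphi_j,\qquad Z_j=\sum_{i\le j}m_iz(t_i).
\]
Define $V_j$ from $v$ in the same way. In these coordinates, $\U_N-u^\circ$ is a polytope $\mathcal D$ as in Lemma~\ref{lem:proj}, and $0\in\mathcal D$.

Set $\mu_j=\int\varphi_j$. The barycenters of the $\bar B_j$ are $(2\Delta+h)/6$ for $j=0$, $t_j+h/2$ for $0<j<N$, and, if $h<\Delta$, $T-(2\Delta-h)/6$ for $j=N$. If $h=\Delta$, it follows that $\mu_j=\hat m_j$ for every $j$. If $h\le\Delta/2$, the only exceptions are
\[
 \frac{\mu_0}{\hat m_0}=\frac{8\Delta+4h}{9\Delta+3h},\qquad
 \frac{\mu_{N-1}}{\hat m_{N-1}}=\frac{8\Delta-4h}{9\Delta-3h},\qquad
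 \frac{\mu_N}{\hat m_N}=\frac{4\Delta-2h}{3\Delta-3h}.
\]
So \eqref{eq:weights} holds. Let $P$ be the projection of Lemma~\ref{lem:proj} with $\kappa=k^2$.

\emph{Step 3: The projection identity.} Inequality \eqref{eq:kkt} becomes $\sum_j\Gamma_jZ_j\ge0$, where
\[
 \Gamma_j=\int\bigl(k+O(h)\bigr)F\varphi_j+\sum_{n=1}^Jh\psi_n\varphi_j(nh).
\]
Put
\[
 g_j=-\frac1{\mu_jk(\sigma_j)^2}\Bigl(\int kG\varphi_j+\sum_{n=1}^Jh\psi_n\varphi_j(nh)\Bigr).
\]
The trapezoidal rule on the Euler grid integrates $\varphi_j$ exactly, and $\varphi_j(0)=\psi_J=0$. Hence $-k(\sigma_j)^2g_j$ is the sum of an average of $kG$ and an average of $\psi_n$, both taken within $2\Delta$ of $t_j$. It follows that $\var g\lesssim\delta$.

On the support of $\varphi_j$ we have $|k-k(\sigma_j)|\lesssim\Delta$. There $V$ is a convex combination of the $V_i$ with $|i-j|\le3$, so $|V-V_j|\lesssim\Delta(|v(t_j)|+\Delta)$. Inserting \eqref{eq:F} gives
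\[
 \Gamma_j=\mu_jk(\sigma_j)^2(V_j-g_j-\tilde g_j),\qquad
 |\tilde g_j|\lesssim\Delta\bigl(|v(t_j)|+\|v\|_1+\Delta\bigr).
\]
As $\tilde u$ varies, $(V_j+Z_j)$ ranges over $\mathcal D$. The variational inequality therefore says that
\[
 (V_j)=P(g+\tilde g),\qquad \var g\lesssim\delta,\qquad |\tilde g|_p\lesssim\Delta(\|v\|_p+\Delta).
\]

\emph{Step 4: Conclusion.} Choose $u^\flat\in\U_N$ such that $u^\flat-u^\circ$ has coordinates $Pg$. Since $P0=0$, Lemma~\ref{lem:proj} gives
\[
 \|u^\flat-u^\circ\|_1\lesssim\var(Pg)+\Delta^2\lesssim\delta.
\]
By the second estimate in \eqref{eq:landau}, $\|u^\flat-u^\circ\|_p\lesssim\delta^{\frac12+\frac1{2p}}$.

The piecewise linear function $P(g+\tilde g)-Pg$ has $L^p$ norm $O(|\tilde g|_p)$, and its derivative differs from $u-u^\flat$ by $O(\Delta)$. The first estimate in \eqref{eq:landau} therefore bounds $u-u^\flat$, and we obtain
\[
 \|v\|_p\lesssim\delta^{\frac12+\frac1{2p}}+(\Delta\|v\|_p)^{1/2}+\Delta.
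\]
Young's inequality absorbs the middle term, and $\delta^{\frac12+\frac1{2p}}\lesssim\varepsilon^{\frac12+\frac1{2p}}+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}(i) and (iii)]
For (i), take $u^\circ=Qu^*$, $F^{(1)}=Y(u^*)-y^*$, and $\varepsilon=h$. Lemma~\ref{lem:approx} and Proposition~\ref{prop:num} give the result.

For (iii), let $\zeta$ solve the linear system
\[
 \dot\zeta=A(\zeta-\tfrac12\dot x^*)+f_1(x^*)w,\qquad
 w=-\frac{\ell^\top A(\zeta-\frac12\dot x^*)}{k^*},\qquad \zeta(0)=0.
\]
There is $C_0$, independent of $u^*$, that bounds $\|w\|_\infty$ and $\Lip(w)$. Under the margin condition, $u^*+hw\in\U$. Since $\ell^\top\dot\zeta=0$, we have $e(t)+\int_0^tH(t,s)w(s)\,ds=\ell^\top\zeta(t)=0$. By Lemmas~\ref{lem:expand} and~\ref{lem:approx}, the spline $u^\circ=Q(u^*+hw)$ has output error $O(\Delta^2)$. This bounds the loss. Proposition~\ref{prop:num} with $\varepsilon=0$ bounds the coefficient.
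\end{proof}

\subsection{Generalization and optimization errors}
\begin{proof}[Proof of Theorem~\ref{thm:bound}(ii)]
Fix a population minimizer. Let $F=y^h_{u_{N,h}}-y^*$, $\delta=h+\Delta^2$, and $r(u)=\|y_u^h-y^h_{u_{N,h}}\|_2$. We have $\|F\|_2\lesssim\delta$. Expanding the square and using the first inequality in \eqref{eq:kkt} and Lemma~\ref{lem:stab}(ii), we find, for $u\in\U_N$,
\begin{equation}\label{eq:growth}
 \Loss_h(u)-\Loss_h(u_{N,h})\ge r(u)^2-C\delta\bigl(r(u)+h^2\bigr)^{3/2}\ge\tfrac12r(u)^2-C\delta^4.
\end{equation}

The rest is a standard localization argument. The nodal values of $y_u^h$ and their first two difference quotients are uniformly bounded. By piecewise cubic Hermite interpolation, $y^h_u$ is the linear interpolant of a function in a fixed ball of $W^{2,\infty}$. The metric entropy of these outputs in the uniform norm is therefore $O(\eta^{-1/2})$ at scale $\eta$ \cite[Theorem 2.7.1]{vdvw}. The same bound holds for the bracketing entropy of the loss differences
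\[
 (\mathsf t,\mathsf y)\mapsto(y^h_u(\mathsf t)-\mathsf y)^2-(y^h_{u_{N,h}}(\mathsf t)-\mathsf y)^2.
\]
These functions are uniformly bounded and have second moments $O(r(u)^2)$.

We use two facts about a uniformly bounded class with second moments at most $r^2$. Let $S$ be the supremum of its absolute centered empirical means, and let $\mathcal I=\int_0^r(1+\log N_{[\,]}(\eta))^{1/2}d\eta$ be its bracketing integral. First, $\mathbb ES\lesssim\mathcal IM^{-1/2}+\mathcal I^2/(r^2M)$ \cite[Lemma 3.4.2]{vdvw}. Second, $S\lesssim\mathbb ES+r\sqrt{x/M}+x/M$ with probability at least $1-e^{-x}$, by Talagrand's inequality \cite{massart}.

Put $\mathcal N(u)=(\Loss_{h,M}-\Loss_h)(u)-(\Loss_{h,M}-\Loss_h)(u_{N,h})$. Here $\mathcal I\lesssim r^{3/4}+r$. So, for $x\ge\log2$, with probability at least $1-e^{-x}$,
\[
 \sup_{r(u)\le r}|\mathcal N(u)|\lesssim r^{3/4}M^{-1/2}+r^{-1/2}M^{-1}+r\sqrt{x/M}+x/M.
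\]
Let $r_0^2=C_1(M^{-4/5}+\log(2/\alpha)/M)$. Apply this bound with $r=2^ir_0$ and $x=\log(2^{i+1}/\alpha)$ for each $i\ge0$. If $C_1$ is large, the supremum is at most $r^2/16$ in each case. A union bound shows that, with probability at least $1-\alpha$,
\[
 |\mathcal N(u)|\le\tfrac14r(u)^2+r_0^2\qquad\text{for all }u\in\U_N.
\]
The left side of \eqref{eq:growth} at $\hat u$ is at most $\rho(\hat u)+|\mathcal N(\hat u)|$. Hence, by Lemma~\ref{lem:stab}(ii),
\[
 \|\hat u-u_{N,h}\|_4^4\lesssim r(\hat u)^2+h^4\lesssim\delta^4+r_0^2+\rho(\hat u).
\]
H\"older's inequality for $p\le4$ and \eqref{eq:landau} for $p>4$ give $\|\hat u-u_{N,h}\|_p\lesssim(\delta^4+r_0^2+\rho(\hat u))^\vartheta$. Since $4\vartheta\ge\frac12+\frac1{2p}$, part (i) completes the proof.
\end{proof}

\section{Proof of Transition-Layer Results}\label{sec:layer}
In this section, constants may also depend on $t_*$ and $\nu$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

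\subsection{The limit problem}
For $s>0$, the constraints in $\mathcal A$ read $X'\le\nu s$ and $\nu-L\le X''\le\nu+L$.

\begin{proof}[Proof of the first part of Theorem~\ref{thm:layer}]
\emph{Step 1: Existence and uniqueness.} For large $S$, the function $\chi(s/S)-1$ belongs to $\mathcal A$ and has finite cost. A minimizing sequence is bounded in $L^2(0,1)$ and satisfies $|X''|\le2L$. It is therefore precompact in $C^1_{\rm loc}$, and Fatou's lemma gives a minimizer $X$. Uniqueness follows from convexity of $\mathcal A$ and strict convexity of $\mathcal J$.

\emph{Step 2: Finite length.} Let $\varrho=|X|^{1/2}+|X'|$. Since $X\in L^2(0,\infty)$ and $X''$ is bounded, $\varrho(s)\to0$ as $s\to\infty$. For large $s$, replace $X$ after $s$ by the cubic Hermite polynomial that reaches value and slope zero at $s+S\varrho(s)$, followed by zero. Its second derivative is $O(1/S)$ and its first derivative is $O(\varrho(s))$. It is admissible for a fixed large $S$, so $\int_s^\infty X^2\lesssim\varrho(s)^5$.

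The identity $(XX'^3)'=X'^4+3XX'^2X''$ and Young's inequality give the same bound for $\int_s^\infty X'^4$. Thus $\mathcal E(s)=\int_s^\infty\varrho^4$ satisfies $\mathcal E\lesssim(-\mathcal E')^{5/4}$. While it is positive, $\mathcal E^{1/5}$ decreases at a rate bounded away from zero. Hence $X$ eventually vanishes. Let $s_\infty>0$ be the smallest point after which $X=0$.

\emph{Step 3: Chattering.} Suppose that $X\le0$ on $I=(s_\infty-\eta,s_\infty)$. Take $\eta$ so small that $I\subset(0,\infty)$ and $\omega$ is bounded away from zero on $[s_\infty-\eta,\infty)$. The set $\Sigma=\{s\in I:X''(s)<0\}$ has positive measure. Otherwise $X$ would be convex on $I$, hence nonnegative, hence zero.

Let $\phi$ vanish to the left of $I$ and satisfy $\phi''=1_\Sigma$ on $I$. Extend it beyond $s_\infty$ to a nonnegative $C^{1,1}$ function with compact support. Then $X+\epsilon\phi\in\mathcal A$ for small $\epsilon>0$. Since $\phi>0$ near $s_\infty$, the definition of $s_\infty$ gives $\int X\phi<0$. This contradicts minimality.

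If $X\ge0$ on $I$, use the set where $X''>0$ and the competitor $X-\epsilon\phi$. Thus $X$ changes sign in every left neighborhood of $s_\infty$, and so does $X'$.

\emph{Step 4: A positive delay.} Let $s_0>0$ be the first zero of $X$. On the negative axis, $X$ is nonincreasing and $2|X+1|\le X^2-1$. So $X+1$ is integrable there, $X(-\infty)=-1$, and $\omega$ is integrable on $(-\infty,s_0]$. For $\tau\le s_0+\omega(s_0)/L$, define
\[
 \omega_\tau(s)=\max\{-L(s-\tau)_+,\ \omega(s_0)-L(s_0-s)\},\qquad s\le s_0.
\]
This function is nonpositive and $L$-Lipschitz, and $\omega_\tau(s_0)=\omega(s_0)$. It dominates $\omega$ for the largest $\tau$, and its integral tends to $-\infty$ as $\tau\to-\infty$. Choose $\tau$ with $\int_{-\infty}^{s_0}(\omega_\tau-\omega)=0$.

The difference $\omega_\tau-\omega$ is nonnegative before $\tau$, nonincreasing where $\omega_\tau$ descends, and nonpositive where $\omega_\tau$ ascends. Its primitive $\phi$ from $-\infty$, extended by zero after $s_0$, is therefore nonnegative. Moreover, $X+\phi\in\mathcal A$. Minimality requires $\int X\phi\ge0$. Since $X<0$ before $s_0$, we conclude that $\phi=0$, that is, $\omega=\omega_\tau$ on $(-\infty,s_0]$.

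It remains to show that $\tau>0$. Otherwise $X'(s)\le(\nu-L)s<0$ on $(0,s_0/2]$. Let $s_1$ be the first positive zero of $X'$. Then $X\le-1$ on $[0,s_1]$ and $X(s_1)=-\theta^{-2}$ for some $0<\theta<1$. The function equal to $-1$ for $s\le\theta s_1$ and to $\theta^2X(s/\theta)$ afterwards belongs to $\mathcal A$. Its cost is
\[
 \theta s_1+\theta^5\int_{s_1}^\infty X^2<\mathcal J(X),
\]
a contradiction. Hence $\tau>0$ and $X'(s)=\nu s_+$ for $s\le\tau$. Finally, $X'(\tau)>0$ implies $\tau<s_\infty$.
\end{proof}

\subsection{Convergence to the limit profile}
\begin{proof}[Proof of the second part of Theorem~\ref{thm:layer}]
We construct a recovery sequence, prove compactness, and pass to the lower limit. Put $k_*=k^*(t_*)$. On $[0,t_*]$, let $F_b=y^h_b-y^*$ be the Euler error for the constant coefficient $b$. Lemma~\ref{lem:expand} gives $F_b=he+O(h^2)$. Define
\[
 \mathcal J_h(u)=\frac1{k_*^2\lambda^5}\Bigl(\Loss_h(u)-\int_0^{t_*}F_b^2\Bigr).
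\]

\emph{Step 1: Recovery sequence.} Let $W$ be the smooth solution on $[t_*,T]$ of the Volterra equation
\begin{equation}\label{eq:volterra}
 k^*(t)W(t)-\int_{t_*}^t\partial_2H(t,t')W(t')\,dt'=-e(t).
\end{equation}
Then $W(t_*)=D$. With $s=(t-t_*)/\lambda$, put $V=0$ on $[0,t_*]$ and
\[
 V(t)=\lambda^2\bigl(1+X(s)\bigr)+h\chi(s/s_\infty)\bigl(W(t)-D\bigr),\qquad t\ge t_*.
\]
Let $\tilde u=u^*+V'$. For $s\le s_\infty$ we have $\tilde u=b+\lambda\omega(s)$. For $s\ge s_\infty$ we have $V'=O(h)$, $V''=O(\lambda)$, and $u^*\le b-\nu s_\infty\lambda$. Since $\nu<L$ and $u^*(T)>a$, it follows that $\tilde u\in\U$ for small $h$. Also $\|V'\|_1=O(h)$.

On $[t_*,T]$ we have $V=hW+\lambda^2X(s)+O(h\lambda)$. Apply Lemma~\ref{lem:expand}, integrate by parts, and use \eqref{eq:volterra}. Since $X(s)$ vanishes outside an interval of length $O(\lambda)$ in $[t_*,T]$, this gives
\[
 Y(\tilde u)-y^*=k_*\lambda^2X(s)+O(h^{3/2})\qquad\text{on }[t_*,T].
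\]
Passing to $y^h_{Q\tilde u}$ adds $O(\Delta^2)=o(\lambda^{5/2})$ by Lemma~\ref{lem:approx}. Furthermore, $\tilde u=b$ up to $t_*+\tau\lambda$ and $\Delta=o(\lambda)$, so $Q\tilde u=b$ on $[0,t_*]$. Thus $\mathcal J_h(Q\tilde u)\to\mathcal J(X)$, and
\begin{equation}\label{eq:limsup}
 \limsup\mathcal J_h(u_{N,h})\le\mathcal J(X).
\end{equation}

\emph{Step 2: Compactness.} Let $u=u_{N,h}$ and $F=y_u^h-y^*$. Theorem~\ref{thm:bound}(i), with $p=\infty$ and $p=1$, gives
\begin{equation}\label{eq:apriori}
 \|u-u^*\|_\infty=O(\lambda),\qquad \|x^h_u-x^*\|_\infty\lesssim h+\|u-u^*\|_1=o(\lambda).
\end{equation}
Subtracting the Euler recursions for $u$ and $b$ gives, at the Euler nodes $t\le t_*$,
\[
 F(t)-F_b(t)=\int_0^tH_h(t,t')\bigl(\bar u(t')-b\bigr)\,dt'.
\]
The kernel $H_h$ is formed from $f_1(\bar x_u^h)$ and products of mean-value Jacobians, and it converges uniformly to $H$ by \eqref{eq:apriori}. The same formula holds between nodes, with a kernel having the same limit. Condition \eqref{eq:sign} and $u\le b$ thus imply, for small $h$,
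\begin{equation}\label{eq:order}
 F\le F_b\le Ch^2,\qquad\text{and hence}\qquad F^2-F_b^2\ge-Ch^4\qquad\text{on }[0,t_*].
\end{equation}
Define
\[
 X_h(s)=\frac{F(t_*+\lambda s)}{k_*\lambda^2},\qquad \omega_h(s)=\frac{u(t_*+\lambda s)-b}\lambda.
\]
The functions $\omega_h$ are nonpositive, $L$-Lipschitz, and locally uniformly bounded. By \eqref{eq:apriori}, $F'=k^*(u-u^*)+o(\lambda)$, so $X_h'=\omega_h+\nu s_++o(1)$ locally uniformly. By \eqref{eq:limsup} and \eqref{eq:order}, $X_h$ is bounded in $L^2(0,1)$.

Every subsequence therefore has a further subsequence along which $X_h\to\tilde X$ and $\omega_h\to\tilde X'-\nu s_+$ locally uniformly. For $s\le0$ we have $F_b(t_*+\lambda s)/(k_*\lambda^2)\to-1$. So \eqref{eq:order} gives $\tilde X\le-1$ there, and $\tilde X\in\mathcal A$.

\emph{Step 3: Liminf inequality.} By \eqref{eq:order}, the region $|s|>S$ contributes at least $-Ch^4/\lambda^5=o(1)$ to $\mathcal J_h(u)$. Pass to the limit on $[-S,S]$ and then let $S\to\infty$. This gives $\mathcal J(\tilde X)\le\liminf\mathcal J_h(u)$ along the subsequence.

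By \eqref{eq:limsup} and uniqueness, $\tilde X=X$. This proves \eqref{eq:profile} and $\mathcal J_h(u)\to\mathcal J(X)$. Since $\int_0^{t_*}F_b^2=h^2\int_0^{t_*}e^2+O(h^3)$, we obtain \eqref{eq:value}. Finally, \eqref{eq:profile} shows that $u-u^*\ge\nu\tau\lambda/4$ on $[t_*+\tau\lambda/2,t_*+\tau\lambda]$ for small $h$. This gives the lower bound in every $L^p$.
\end{proof}

\section{Example: Dating an Intervention in the SIR Model}
\subsection{Model setup}
Let the learned coefficient be the transmission rate $\beta\in\U$, with $a\ge0$, in
\[
 \dot S=-\beta SI,\qquad \dot I=\beta SI-\gamma I,\qquad y=I.
\]
Assume that $\gamma>0$, $S_0,I_0>0$, and $S_0+I_0\le1$. The trajectories stay in the unit simplex, and
\[
 \ell^\top f_1=SI\ge S_0I_0e^{-(b+\gamma)T}.
\]
Thus Assumption~\ref{ass:main} holds after a cutoff.

\subsection{Coefficient error bound}
Estimate \eqref{eq:four} supplies the recovery rate left open in \cite{song}. For comparison, the SIR objective bound in that paper has order $N^{-2}+h+(N\log M/M)^{1/2}+\rho$. Combining it with Lemma~\ref{lem:stab}(ii) gives an $L^2$ coefficient error of order
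\[
 N^{-1/2}+h^{1/4}+(N\log M/M)^{1/8}+\rho^{1/4}.
\]
Each of the first three terms is improved in \eqref{eq:four}.

The experiment in \cite{song} uses $\beta^*(t)=0.5+0.2\sin(\pi t/6)$, $[a,b]=[0.2,0.8]$, and $L=0.12$. This coefficient has range $[0.3,0.7]$ and Lipschitz constant $\pi/30<0.12$. It therefore falls under Theorem~\ref{thm:bound}(iii) for small $h$, where the bound on the minimal loss has no solver term. This is consistent with the compensation reported there.

\subsection{A delayed intervention}
Now let transmission remain at its baseline maximum $b$ until an intervention at $t_*$, and then decline as in \eqref{eq:ramp}. We have
\[
 \ddot I(0)=I_0\bigl[(bS_0-\gamma)^2-b^2S_0I_0\bigr].
\]
For the values $b=0.8$, $\gamma=0.2$, and $(S_0,I_0)=(0.98,0.02)$ of \cite{song}, the bracket is positive. Hence Theorem~\ref{thm:layer} applies for small $t_*$.

It also applies for any fixed $t_*$ when the initial outbreak is small. Suppose that $r=bS_0-\gamma\ne0$. In the variables $(S,I/I_0)$, the system depends smoothly on $I_0$ down to $I_0=0$. As $I_0\to0$, we obtain, with convergence in $C^1$ for $0\le s\le t\le t_*$,
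\[
 \frac{H(t,s)}{I_0}\to S_0\exp(rt),\qquad \frac{e(t)}{I_0}\to-\frac{r^2t}2\exp(rt),\qquad D\to\frac{r^2t_*}{2S_0}.
\]
So \eqref{eq:sign} holds for every sufficiently small $I_0>0$.

The mechanism is the following. During the growth phase, Euler's method produces too few infections, and the bound $b$ forbids a correction. After $t_*$, keeping $\beta$ at $b$ for an extra time $t$ adds infections of order $t^2$. Repairing a deficit of order $h$ therefore delays the inferred intervention by a time of order $\sqrt h$, which spans an unbounded number of solver steps as $h\to0$.

\section{Conclusion and Discussion}
Under amplitude and Lipschitz constraints, the worst-case order of a coefficient learned through Euler's method is exactly $\frac12+\frac1{2p}$ in $L^p$. The total-variation estimate shows that the $L^1$ error remains of first order for every active set. The transition layer shows that this error can be as concentrated as the Lipschitz bound permits.

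The order reduction appears when a correct prior bound is attained. Theorem~\ref{thm:bound}(iii) gives a remedy: widening the amplitude and slope bounds by a sufficiently large multiple of $h$ makes the compensating coefficient admissible. For $\Delta=h$, this restores first-order uniform convergence. Outputs of higher relative degree, several learned coefficients, and state-dependent terms are not covered by the present analysis.

\end{document}
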